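# Homomorphism Expressivity of Small Patterns: A Polynomial Inverse Counting Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Homomorphism expressivity describes a graph neural network (GNN) by the patterns it can count. We ask how much those counts determine about the input graph. The classical answer is the inverse counting lemma of Borgs, Chayes, Lovász, Sós and Vesztergombi: patterns with $2^{O(1/\varepsilon^2)}$ vertices determine any graph to within $\varepsilon$ in cut distance. We prove that $O(\varepsilon^{-6})$ vertices suffice, and that the patterns may have maximum degree $O(\varepsilon^{-2})$. The degree bound is optimal, and the size bound is optimal up to the exponent. Consequently, patterns of polynomial size determine all cut-Lipschitz graph parameters and the leading eigenprojections up to small error. We then extend the method to higher order, and show that every local optimization problem on a graph or hypergraph is approximated by a sample of polynomial size. This reduces distance estimation to property testing, and removes nondeterminism from property testing, with polynomial overhead in the dense model. The earlier general bounds known to us are doubly exponential or worse.

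## 1 Introduction

Homomorphism counts give a common language for graph invariants. Taken together, they determine a graph up to isomorphism (Lovász, 1967). Counts from cycles encode the spectrum, and counts from graphs of treewidth at most $k$ encode the $k$-dimensional folklore Weisfeiler–Leman test, $k$-FWL (Dvořák, 2010; Dell et al., 2018). Zhang et al. (2024) turned this into a measure for GNNs, called *homomorphism expressivity*. Gai et al. (2025) determined it for spectral invariant GNNs, where the answer is the class of parallel trees.

Such a theorem lists the patterns that a model can count. To know what the model can approximate, one must also know how much these counts reveal. Exact identification is usually too much to ask. Patterns of bounded degree do not determine all graphs (Roberson, 2022), and no fixed Weisfeiler–Leman test identifies all multigraphs with simple spectrum (Hordan et al., 2026). The natural question is quantitative: *how far apart can two graphs be if their small patterns have the same densities?*

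The standard metric for this question is the cut distance $\delta_\square$. The inverse counting lemma (Borgs et al., 2008; Lovász, 2012, Lemma 10.32) says that if all $k$-vertex densities agree to within $2^{-k^2}$, then
$$\delta_\square\le 50/\sqrt{\log k}.$$
This is the difficult direction of the equivalence between the two basic notions of convergence for dense graphs. Its proof compares each graph with a random $k$-vertex sample of itself. That step cannot be improved, since no estimator based on such a sample beats the rate $1/\sqrt{\log k}$ (Klopp & Verzelen, 2019). Weak regularity partitions likewise need exponentially many parts (Conlon & Fox, 2012).

**Current work.** We show that these obstacles do not apply to homomorphism densities. We align the two graphs using the *distributions* of their samples, and never approximate either graph by one sample. Our results are as follows.

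- **A polynomial inverse counting lemma.** Patterns with at most $k$ vertices and maximum degree at most $d$ determine a graph to within $O(d^{-1/2}+k^{-1/6})$ (Theorem 3.1). This is tight up to a constant factor whenever $k\ge d^3$ (Theorem 3.2).
- **A formula for the cut distance.** Up to $O(k^{-1/6})$, the cut distance is the value of a linear program whose data are the $k$-vertex densities (Theorem 3.3). Two graphs at distance $\varepsilon$ can therefore be told apart from $O(\varepsilon^{-6})$ random vertices.
- **Higher-order optimization and testing.** Local optimization problems on hypergraphs have polynomial sample complexity (Theorem 3.10). This gives polynomial bounds in the theorems of Fischer & Newman (2007) and Lovász & Vesztergombi (2013), in every fixed uniformity (Corollary 3.11).

## 2 Preliminaries

**Notations.** Write $[k]=\{1,\dots,k\}$. A *pattern* is a finite simple graph. Let $\mathcal F_{k,d}$ be the set of patterns with at most $k$ vertices and maximum degree at most $d$. The letters $C,c$ denote positive absolute constants, and logarithms are natural. We write $\mathrm{TV}$ for total variation distance, $\mathrm H$ for entropy and $\mathrm I$ for mutual information. For a measure $\alpha$, we abbreviate $\int\varphi\,d\alpha$ to $\alpha(\varphi)$.

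### 2.1 Homomorphism densities and cut distance

A *graphon* on a standard probability space $(X,\mu)$ is a symmetric measurable function $U:X^2\to[0,1]$. We identify a graph with its adjacency matrix under the uniform measure. The *density* of a pattern $F$ is
$$t(F,U)=\int\prod_{ij\in E_F}U(x_i,x_j)\,d\mu^{V_F}(x).$$
For an $n$-vertex graph $G$ it equals $\mathsf{hom}(F,G)/n^{|V_F|}$.

The *cut norm* of a bounded kernel $D$ is
$$\|D\|_\square=\sup_{f,g}\Big|\int D(x,x')f(x)g(x')\Big|,$$
where $f,g$ take values in $[0,1]$, or equivalently in $\{0,1\}$. For $k\times k$ matrices we use the uniform probability measure on $[k]$.

Let $W$ be a graphon on $(Y,\nu)$. A coupling $\tau$ of $\mu$ and $\nu$ makes both $U$ and $W$ into graphons on $(X\times Y,\tau)$. The *cut distance* $\delta_\square(U,W)$ is the infimum of $\|U-W\|_\square$ over all couplings. It is a pseudometric (Janson, 2013).

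For $x\in X^k$, let $U[x]$ be the matrix with off-diagonal entries $U(x_i,x_j)$ and zero diagonal. The random graph $\mathbb G(k,U)$ is obtained by drawing $x\sim\mu^k$ and including each edge $ij$ independently with probability $U(x_i,x_j)$. If $F\subseteq R$ are graphs on $[k]$, inclusion–exclusion gives
$$\Pr[\mathbb G(k,U)\cap R=F]=\sum_{F\subseteq F'\subseteq R}(-1)^{|E_{F'}|-|E_F|}\,t(F',U).\tag{1}$$

### 2.2 Standard tools

**Fact 2.1 (Weak regularity; Frieze & Kannan, 1999).** For every graphon $U$ and $m\ge1$, there is a partition $\mathcal P$ with $2^{O(m)}$ parts such that $\|U-U_{\mathcal P}\|_\square\le m^{-1/2}$. Here $U_{\mathcal P}$ averages $U$ over products of parts. Such averaging never increases the cut norm of a kernel.

**Fact 2.2 (Sampling the cut norm; Lovász, 2012, Lemma 10.6).** If $D:X^2\to[-1,1]$ is symmetric and $x\sim\mu^k$, then $\mathbb E\|D[x]\|_\square\le\|D\|_\square+Ck^{-1/4}$.

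**Fact 2.3.** Let $\xi_1,\dots,\xi_b$ be independent random variables with finite ranges, and let $\theta$ take at most $e^L$ values. Then $\sum_i\mathrm I(\xi_i;\theta)\le L$, and
$$\frac1b\sum_{i=1}^b\mathbb E\,\mathrm{TV}\big(\mathrm{law}(\xi_i\mid\theta),\mathrm{law}(\xi_i)\big)\le\sqrt{\frac L{2b}}.$$

Indeed, independence gives $\sum_i\mathrm I(\xi_i;\theta)\le\mathrm I(\xi_1,\dots,\xi_b;\theta)\le\mathrm H(\theta)$. The second claim follows from the inequalities of Pinsker and Jensen.

## 3 Homomorphism Expressivity of Small Patterns

### 3.1 Main results

**Theorem 3.1 (Polynomial inverse counting lemma).** *Let $k,d\ge1$. If graphons $U,W$ satisfy $|t(F,U)-t(F,W)|\le2^{-kd}$ for all $F\in\mathcal F_{k,d}$, then*
$$\delta_\square(U,W)\le C\big(d^{-1/2}+k^{-1/6}\big).$$

For $d=k$ the hypothesis is that of the classical lemma, and the conclusion improves from $O((\log k)^{-1/2})$ to $O(k^{-1/6})$. The next theorem limits any further improvement.

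**Theorem 3.2 (Lower bound).** *For every $d\ge1$ there are graphons $U,W$ with $\delta_\square(U,W)\ge cd^{-1/2}$ such that:*

- *$t(F,U)=t(F,W)$ for every pattern $F$ of maximum degree at most $d$;*
- *$|t(F,U)-t(F,W)|\le2^{-d}$ for every pattern $F$.*

Thus cut distance $\varepsilon$ requires patterns of degree $\Theta(\varepsilon^{-2})$. The required number of vertices is $\varepsilon^{-\Theta(1)}$, and so is the required number of bits of each density.

Small patterns also determine the distance between graphs that are far apart. Define
$$\mathsf W_k(U,W)=\min\ \mathbb E\|A-B\|_\square,$$
where the minimum is over all couplings of the adjacency matrices $A\sim\mathbb G(k,U)$ and $B\sim\mathbb G(k,W)$. This is a finite transportation problem. By (1), its data are linear in the $k$-vertex densities.

**Theorem 3.3 (Transport formula).** *For all graphons $U,W$ and all $k\ge1$,*
$$|\delta_\square(U,W)-\mathsf W_k(U,W)|\le Ck^{-1/6}.$$

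Section 3.3 outlines the argument. Complete proofs are in Appendices B and C.

### 3.2 Implications

In this subsection, $\varepsilon_{k,d}$ denotes the bound in Theorem 3.1.

#### 3.2.1 Separation and approximation by GNNs

**Corollary 3.4.** *Suppose that a graph invariant determines $\mathsf{hom}(F,\cdot)$ for all connected $F\in\mathcal F_{k,d}$. Then it separates any two graphs at cut distance greater than $\varepsilon_{k,d}$.*

*Proof.* The one-vertex pattern gives the number of vertices, and densities multiply over components. Hence the invariant determines all densities in Theorem 3.1. ∎

This converts a description of a model's homomorphism expressivity into a metric guarantee that is independent of the input size. It also gives a quantitative universal approximation theorem. Write $\mathbf t(U)=(t(F,U))_{F\in\mathcal F_{k,d}}$.

**Corollary 3.5.** *For every graph parameter $f$ that is $1$-Lipschitz in $\delta_\square$, there is a continuous function $\Phi$ such that $|f(G)-\Phi(\mathbf t(G))|\le\varepsilon_{k,d}$ for all graphs $G$.*

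*Proof.* Set $\Phi(\mathbf s)=\inf_{G'}\big(f(G')+2^{kd}\|\mathbf s-\mathbf t(G')\|_\infty\big)$. This function is Lipschitz, and $\Phi(\mathbf t(G))\le f(G)$. If $\|\mathbf t(G)-\mathbf t(G')\|_\infty\le2^{-kd}$, then $f(G')\ge f(G)-\varepsilon_{k,d}$. Otherwise the term for $G'$ is at least $f(G')+1\ge f(G)$, because $\delta_\square\le1$. ∎

#### 3.2.2 Spectral invariants

Cycle densities determine the nonzero eigenvalues of a graphon. Patterns of polynomial size also determine its leading eigenprojections approximately, under one common alignment. For graphs, these are the projections used by spectral invariant GNNs.

**Corollary 3.6.** *Under the hypothesis of Theorem 3.1, there is a coupling $\tau$ with the following property. Let $J$ be any interval whose endpoints are at distance at least $\gamma$ from $0$ and from every eigenvalue of $U$. Then the spectral projections of $U$ and $W$ for $J$, acting on $L^2(\tau)$, differ by $O(\sqrt{\varepsilon_{k,d}}/\gamma)$ in operator norm.*

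*Proof.* Choose $\tau$ with $\|U-W\|_\square\le2\varepsilon_{k,d}$. The operator $U-W$ has norm $O(\varepsilon_{k,d})$ from $L^\infty$ to $L^1$, and norm at most $1$ from $L^1$ to $L^\infty$. By Riesz–Thorin interpolation, its norm on $L^2$ is $O(\sqrt{\varepsilon_{k,d}})$. If this norm exceeds $\gamma/2$, the claim is trivial. Otherwise apply the $\sin\Theta$ theorem of Davis & Kahan (1970). ∎

#### 3.2.3 Sampling and computation

**Corollary 3.7.** *The following hold for $0<\varepsilon<1$.*

1. *If $\delta_\square(U,W)\ge\varepsilon$ and $k\ge C\varepsilon^{-6}$, then some test distinguishes $\mathbb G(k,U)$ from $\mathbb G(k,W)$ with error probability at most $e^{-\varepsilon^2k/32}$.*
2. *Given unit-cost random vertices and adjacency queries, the cut distance between two graphs can be estimated to within $\varepsilon$, with probability $2/3$, in time $2^{\mathrm{poly}(1/\varepsilon)}$.*

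*Proof.* In part 1 we have $\mathsf W_k\ge\varepsilon/2$. Kantorovich duality gives a function that is $1$-Lipschitz in cut norm and whose two expectations differ by at least $\varepsilon/2$. Generate the sample from $k$ independent blocks, where block $i$ consists of $x_i$ and the coins for the pairs $ij$ with $j<i$. One block affects the function by at most $2/k$. Threshold halfway between the expectations and apply McDiarmid's inequality.

For part 2, take $k=\lceil C\varepsilon^{-6}\rceil$. Estimate both laws to total variation $\varepsilon/4$ from $2^{O(k^2)}$ samples, and solve the transportation problem for the estimates. Its value differs from $\mathsf W_k$ by at most $\varepsilon/2$. ∎

The test in part 1 depends on $U$ and $W$. This is why it can use exponentially fewer vertices than an estimator.

### 3.3 Proof sketch

Theorems 3.1 and 3.3 both follow from one lemma. It turns a coupling of two samples into a coupling of the underlying spaces.

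**Lemma 3.8 (Alignment).** *Let $(x,y)$ be any coupling of $x\sim\mu^k$ and $y\sim\nu^k$. Then*
$$\delta_\square(U,W)\le\mathbb E\|U[x]-W[y]\|_\square+Ck^{-1/6}.$$

The empirical measure $\hat\pi$ of the pairs $(x_i,y_i)$ aligns the two samples, but its marginals may be far from $\mu$ and $\nu$. Its expectation has the right marginals, but may mix incompatible alignments. We use an intermediate object: the expectation of $\hat\pi$ conditional on $m$ randomly chosen pairs.

After weak regularization, these pairs carry $O(m^2)$ bits. The conditioning therefore moves the marginals by only $O(m/\sqrt k)$, although the spaces have exponentially many points. On the other hand, $m$ pairs fix the alignment up to $O(m^{-1/2})$. The reason is that all couplings share one class of test functions, and this class has small Rademacher complexity. Taking $m\approx k^{1/3}$ balances the two errors.

To obtain the degree bound, we observe both samples only on the edges of a random graph of maximum degree $d$. This costs $O(d^{-1/2})$ in cut norm.

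### 3.4 Extensions

#### 3.4.1 Higher order

The same principle transfers labelings of pairs and larger sets from a sample to the whole vertex set. An *$r$-labeling* of a set $S$ assigns a symbol from a finite alphabet $\Sigma$ to each subset of $S$ of size at most $r$, including the empty set.

**Definition 3.9 (Local objective).** Let $V$ be finite and $1\le r\le q$. A *local objective* $T$ assigns a number in $[0,1]$ to each tuple $v$ of $q$ distinct elements of $V$ together with an $r$-labeling of those elements. For $S\subseteq V$ with $|S|\ge q$, put
$$\mathsf{val}(S)=\max_\ell\ \mathbb E_v\,T(v,\ell|_v).$$
Here $\ell$ ranges over the $r$-labelings of $S$, and $v$ is a uniformly random tuple of distinct elements of $S$.

The dependence of $T$ on $v$ is arbitrary. In particular, $T$ may read the part of an input hypergraph induced on $v$.

**Theorem 3.10.** *For every $r$ there is $C_r$ such that the following holds. Let $0<\varepsilon<1$, $L=\max(1,\log|\Sigma|)$ and $|V|\ge k\ge(2qL/\varepsilon)^{C_r}$. For every local objective, a uniformly random $k$-subset $S\subseteq V$ satisfies*
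$$\mathsf{val}(V)\le\mathbb E\,\mathsf{val}(S)\le\mathsf{val}(V)+\varepsilon,\qquad \operatorname{Var}\mathsf{val}(S)\le q^2/k.$$

The proof is in Appendix D. The case $r=1$ is the known subsampling theorem for dense constraint satisfaction (Alon et al., 2003; Aaronson et al., 2014). If $T$ depends on $v$ only through an induced subgraph, then $\mathbb E\,\mathsf{val}(S)$ is a linear combination of $k$-vertex subgraph densities. Small pattern counts therefore approximate the global optimum.

#### 3.4.2 Property testing

Consider an isomorphism-invariant property $\Pi$ of $r$-uniform hypergraphs. Let $\operatorname{dist}(G,\Pi)$ be the least fraction of $r$-sets that must be changed to obtain a member of $\Pi$, or $1$ if this is impossible.

We call $\Pi$ *$\varepsilon$-testable with sample size $q\ge r$* if some rule, given $|V_G|$ and the hypergraph induced on $q$ random vertices, behaves as follows. It accepts members with probability at least $2/3$, and it accepts inputs at distance more than $\varepsilon$ with probability at most $1/3$. This is the canonical form of a tester (Goldreich & Trevisan, 2003).

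The same definitions apply to hypergraphs with a *certificate*, meaning a coloring of the ordered $r$-tuples of distinct vertices with $b\ge2$ colors. An $r$-set then counts as changed if its edge status or any of its colors changes.

**Corollary 3.11.** *Fix $r$, and let $0<\varepsilon<1/2$.*

1. *If $\Pi$ is $\varepsilon$-testable with sample size $q$, then $\operatorname{dist}(G,\Pi)$ can be estimated to within $2\varepsilon$, with probability $2/3$, from $\mathrm{poly}(q,1/\varepsilon)$ random vertices.*
2. *Let $\Pi'$ be a property of hypergraphs with certificates that is $\varepsilon$-testable with sample size $q$. Then the property of admitting a certificate in $\Pi'$ is $\varepsilon$-testable with sample size $\mathrm{poly}(q,\log b)$.*

*Proof.* Inputs smaller than the claimed sample size can be read entirely.

For part 1, reduce the tester's error to $\varepsilon$ by repetition. The new tester can be simulated from $O(q\log(1/\varepsilon))$ distinct random vertices. For a hypergraph $G'$ on $V_G$, let
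$$\operatorname{cost}(G')=\operatorname{dist}(G,G')+\Pr[\text{the tester rejects }G'].$$
The minimum cost is at most $\operatorname{dist}(G,\Pi)+\varepsilon$. Every $G'$ also has cost at least $\operatorname{dist}(G,\Pi)-\varepsilon$. This follows from the triangle inequality if $G'$ is within $\varepsilon$ of $\Pi$, and from the rejection probability otherwise. Regard $G'$ as a labeling with $\Sigma=\{0,1\}$. Then $1-\operatorname{cost}(G')/2$ is the expectation of a local objective. Theorem 3.10 and Chebyshev's inequality estimate its maximum to within $\varepsilon/2$.

For part 2, fix an order on $V_G$, and let the label of an $r$-set list the colors of its $r!$ orderings. Let $T$ be the acceptance probability of the tester. If $G$ admits a certificate in $\Pi'$, then $\mathsf{val}(V_G)\ge2/3$. If $G$ is $\varepsilon$-far from admitting one, then $\mathsf{val}(V_G)\le1/3$. Estimate the value to within $1/10$.

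In both parts, $\mathsf{val}(S)$ can be computed from the hypergraph induced on $S$. ∎

**Discussions with prior work.** Fischer & Newman (2007) proved the qualitative form of part 1 for graphs, with a tower-type loss. Gishboliner et al. (2024) reduced the loss to doubly exponential in general, and to exponential for hereditary properties. Joos et al. (2017) treated hypergraphs using hypergraph regularity.

The qualitative form of part 2 for graphs is due to Lovász & Vesztergombi (2013). Gishboliner & Shapira (2014) gave a tower-type bound. Karpinski & Markó (2014; 2015) obtained a triply exponential bound for graphs, and a tower of height depending on $r$ for hypergraphs. These are the best earlier general bounds known to us.

## 4 Conclusion

Patterns of size polynomial in $1/\varepsilon$ determine every graph to within $\varepsilon$ in cut distance, and the degree they need is $\Theta(\varepsilon^{-2})$. The same conditioning principle gives polynomial sample bounds for local optimization and distance estimation. We have not determined the optimal exponent for the number of vertices, which lies between $2$ and $6$. Our guarantees use the dense normalization, so they give no useful information about input graphs of bounded degree.

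# Appendix

## A Additional Related Work

**Metrics and expressivity.** Böker (2021) introduced analogues of the cut distance for tree and path densities. Böker et al. (2023) related tree densities and such metrics to message-passing GNNs. Those works restrict the shape of the patterns. We keep the full cut distance and bound their size and degree.

**Origins of the tools.** Conditioning on a few coordinates to remove correlations appears in Montanari (2008) and Raghavendra & Tan (2012). Russo & Zou (2016) bound selection bias by mutual information, and Rudelson & Vershynin (2007) apply symmetrization to sampled cut norms. Appendix D follows the outline of proofs of the Aldous–Hoover theorem (see Austin, 2008). It uses the entropy increments of Tao (2006) and regularization by sampled vertices as in Ishigami (2006). The additional requirement in our setting is to preserve the distribution of the underlying vertices, with no dependence on their number.

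## B Proof of Theorems 3.1 and 3.3

### B.1 Preparation: two sampling estimates

Let $\Omega,\Lambda$ be finite sets, let $K:\Omega\times\Lambda\to[-1,1]$, and let $\lambda$ be a probability measure on $\Lambda$. Define
$$(K_\lambda g)(z)=\sum_{w\in\Lambda}K(z,w)g(w)\lambda(w),\qquad \mathcal C(K,\lambda)=\{(K_\lambda g)_+:\|g\|_\infty\le1\},$$
where $a_+=\max(a,0)$.

**Lemma B.1.** *If $\sigma$ is the empirical measure of $m$ independent samples from a probability measure $\alpha$ on $\Omega$, then*
$$\mathbb E\sup_{\varphi\in\mathcal C(K,\lambda)}|\sigma(\varphi)-\alpha(\varphi)|\le4/\sqrt m.$$

*Proof.* Let $z_1,\dots,z_m$ be the samples and $s_1,\dots,s_m$ independent uniform signs. Symmetrization and the contraction principle for $a\mapsto a_+$ (Ledoux & Talagrand, 1991, Theorem 4.12) each cost a factor $2$. The expectation is therefore at most
$$\frac4m\,\mathbb E\sup_g\Big|\sum_is_i(K_\lambda g)(z_i)\Big|=\frac4m\sum_w\lambda(w)\,\mathbb E\Big|\sum_is_iK(z_i,w)\Big|\le\frac4{\sqrt m}.\qquad\blacksquare$$

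**Lemma B.2.** *Let $1/(2k)\le p\le1$, and let $A\sim\mathbb G(k,pU)$ be generated from $x\sim\mu^k$. Then $\mathbb E\|A/p-U[x]\|_\square\le C/\sqrt{pk}$.*

*Proof.* Condition on $x$. For fixed $S,S'\subseteq[k]$, the sum of the entries over $S\times S'$ is a sum of independent centered variables, indexed by unordered pairs. They are bounded by $2/p$ and have total variance at most $2k^2/p$. By Bernstein's inequality and a union bound over $4^k$ choices, the largest absolute sum has expectation $O(\sqrt{k^3/p}+k/p)$. Divide by $k^2$. ∎

### B.2 Step 1: Reducing to finite spaces

Steps 1–3 prove Lemma 3.8. Put $m=\lfloor k^{1/3}\rfloor$.

Apply Fact 2.1 to $U$ and $W$. Replace them by their averaged versions, and replace each sampled point by its part. By the triangle inequality, $\delta_\square(U,W)$ changes by at most $2m^{-1/2}$. By Fact 2.2, the quantity
$$\eta=\mathbb E\|U[x]-W[y]\|_\square$$
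increases by at most $2m^{-1/2}+O(k^{-1/4})$. Both errors are $O(k^{-1/6})$. We may therefore assume that $\Omega=X\times Y$ is finite, with $\log|\Omega|=O(m)$.

Define a kernel on $\Omega$ by $D((u,w),(u',w'))=U(u,u')-W(w,w')$. For probability measures $\alpha,\beta$ on $\Omega$, let
$$N(\alpha,\beta)=\max_{f,g:\Omega\to[0,1]}\Big|\sum_{z,z'}D(z,z')f(z)g(z')\alpha(z)\beta(z')\Big|.$$
Then $\delta_\square(U,W)$ is the minimum of $N(\tau,\tau)$ over couplings $\tau$. The function $N$ is symmetric and is convex in each argument separately. Optimizing over $f$ gives
$$N(\alpha,\beta)=\max_{g:\Omega\to[0,1],\ s=\pm1}\alpha\big((sD_\beta g)_+\big).\tag{2}$$
The functions in (2) take values in $[0,1]$, so
$$|N(\alpha,\beta)-N(\alpha',\beta)|\le\mathrm{TV}(\alpha,\alpha').\tag{3}$$

### B.3 Step 2: Constructing the coupling

Let $\hat\pi$ be the empirical measure of the $k$ pairs $(x_i,y_i)$. Accounting for the diagonal, we have
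$$\mathbb E\,N(\hat\pi,\hat\pi)\le\eta+1/k.\tag{4}$$
Given $(x,y)$, draw $\theta\in\Omega^m$ with independent coordinates of law $\hat\pi$. Let $\sigma$ be the empirical measure of $\theta$, and put
$$\bar\pi=\mathbb E[\hat\pi\mid\theta].$$
Both $\sigma$ and $\bar\pi$ are functions of $\theta$.

The marginal $\bar\pi_X$ is the average over $i$ of $\mathrm{law}(x_i\mid\theta)$, and likewise for $\bar\pi_Y$. Set $\Delta=\mathrm{TV}(\bar\pi_X,\mu)+\mathrm{TV}(\bar\pi_Y,\nu)$. Apply Fact 2.3 to the independent variables $x_i$, and separately to the $y_i$. This gives
$$\mathbb E\Delta\le2\sqrt{\frac{m\log|\Omega|}{2k}}=O(m/\sqrt k).\tag{5}$$

For each $\theta$ there is a coupling $\tau$ of $\mu$ and $\nu$ with
$$\mathrm{TV}(\tau,\bar\pi)\le\Delta.\tag{6}$$
To obtain it, draw a pair from $\bar\pi$. Correct its first coordinate by a maximal coupling of $\bar\pi_X$ with $\mu$, and its second by a maximal coupling of $\bar\pi_Y$ with $\nu$. The pair changes with probability at most $\Delta$.

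### B.4 Step 3: Bounding its cut norm

Let $\Lambda=X\sqcup Y$ carry the measure $\lambda=(\mu+\nu)/2$. Define
$$K((u,w),u')=U(u,u')\quad(u'\in X),\qquad K((u,w),w')=W(w,w')\quad(w'\in Y).$$
For a signed measure $\alpha$ on $\Omega$, write $\|\alpha\|_*=\sup_{\varphi\in\mathcal C(K,\lambda)}|\alpha(\varphi)|$. This seminorm does not depend on the samples.

For $g:\Omega\to[0,1]$, let $g_X$ and $g_Y$ be its conditional expectations under $\tau$ given each coordinate. Since $\tau$ has marginals exactly $\mu$ and $\nu$,
$$(D_\tau g)(u,w)=\sum_{u'}U(u,u')g_X(u')\mu(u')-\sum_{w'}W(w,w')g_Y(w')\nu(w').$$
Thus $D_\tau g=2K_\lambda h$, where $h$ equals $g_X$ on $X$ and $-g_Y$ on $Y$. By (2),
$$|N(\alpha,\tau)-N(\alpha',\tau)|\le2\|\alpha-\alpha'\|_*.\tag{7}$$
Combining (3), (6), (7) and the symmetry of $N$ yields
$$\begin{aligned}N(\tau,\tau)&\le N(\bar\pi,\tau)+\Delta\\&\le N(\sigma,\tau)+2\|\sigma-\bar\pi\|_*+\Delta\\&\le N(\sigma,\bar\pi)+2\|\sigma-\bar\pi\|_*+2\Delta.\end{aligned}\tag{8}$$

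We bound the first two terms in the same way. First apply Jensen's inequality conditionally on $\theta$, and then Lemma B.1 conditionally on $(x,y)$. With the class $\mathcal C(K,\lambda)$ this gives
$$\mathbb E\|\sigma-\bar\pi\|_*\le\mathbb E\|\sigma-\hat\pi\|_*\le4/\sqrt m.$$
With the class $\mathcal C(D,\hat\pi)$ and formula (2), it gives
$$\mathbb E\,N(\sigma,\bar\pi)\le\mathbb E\,N(\sigma,\hat\pi)\le\mathbb E\,N(\hat\pi,\hat\pi)+4/\sqrt m.$$
Take expectations in (8), and use (4) and (5):
$$\delta_\square(U,W)\le\mathbb E\,N(\tau,\tau)\le\eta+\frac1k+\frac{12}{\sqrt m}+O\Big(\frac m{\sqrt k}\Big)=\eta+O(k^{-1/6}).$$
This proves Lemma 3.8. ∎

### B.5 Step 4: From densities to coupled samples

*Proof of Theorem 3.1.* We may assume $d\le k$, since the case $d>k$ follows from $d=k$. Put $p=d/(2k)$. Let $R_0$ be a random graph on $[k]$ with independent edges of probability $p$. Obtain $R$ by deleting every edge at a vertex of degree greater than $d$.

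Given that $ij\in R_0$, the number of other neighbors of $i$ has mean and variance at most $d/2$. By Chebyshev's inequality at both endpoints, $ij$ is deleted with probability at most $4/d$.

Independently of $R_0$, generate $\mathbb G(k,U)$ from $x$. Let $A$ be the adjacency matrix of its intersection with $R$. Its intersection with $R_0$ has law $\mathbb G(k,pU)$. Lemma B.2 and the deletion estimate therefore give
$$\mathbb E\|A/p-U[x]\|_\square\le C/\sqrt{pk}+4/d=O(d^{-1/2}).\tag{9}$$
Define $y$ and $B$ from $W$ in the same way, with the same $R$.

Condition on $R$. It has at most $kd/2$ edges, and all its subgraphs belong to $\mathcal F_{k,d}$. Summing the errors in (1) over all pairs $F\subseteq F'\subseteq R$ shows that
$$\mathrm{TV}\big(\mathrm{law}(A\mid R),\mathrm{law}(B\mid R)\big)\le3^{kd/2}\,2^{-kd}=O(1/k).$$
Couple $A$ and $B$ maximally given $R$. Then draw $x$ from its conditional law given $(A,R)$, and $y$ from its conditional law given $(B,R)$. This preserves the laws of $(x,A)$ and $(y,B)$.

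When $A=B$, use the triangle inequality and (9). When $A\ne B$, use $\|U[x]-W[y]\|_\square\le1$. We obtain $\mathbb E\|U[x]-W[y]\|_\square=O(d^{-1/2})$, and Lemma 3.8 completes the proof. ∎

*Proof of Theorem 3.3.* Take an optimal coupling $(A,B)$ for $\mathsf W_k$, and draw $x$ and $y$ from their conditional laws given $A$ and $B$. Lemma B.2 with $p=1$ gives
$$\mathbb E\|U[x]-W[y]\|_\square\le\mathsf W_k+O(k^{-1/2}).$$
By Lemma 3.8, $\delta_\square\le\mathsf W_k+O(k^{-1/6})$.

Conversely, draw the pairs $(x_i,y_i)$ independently from any coupling $\tau$, and generate $A$ and $B$ from them. Fact 2.2 and Lemma B.2 bound $\mathbb E\|A-B\|_\square$ by the cut norm of $U-W$ under $\tau$ plus $O(k^{-1/4})$. Take the infimum over $\tau$. ∎

## C Proof of Theorem 3.2

**Construction.** Put $s=100d$, and let $\alpha$ be the uniform measure on $\{\pm1\}^s$. By Carathéodory's theorem, there is a probability measure $\beta$ on the cube that gives the same expectation as $\alpha$ to every monomial of degree at most $d$, and whose support has size at most
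$$\sum_{j\le d}\binom sj\le(100e)^d.$$
On $[s]\sqcup\{\pm1\}^s$, consider the symmetric kernel with value $(1+a_i)/4$ between $i\in[s]$ and $a\in\{\pm1\}^s$, and value $0$ elsewhere. Give each side mass $1/2$, spread uniformly on $[s]$. Define $U$ by using $\alpha$ on the cube side, and $W$ by using $\beta$.

**Densities.** Let $F$ have maximum degree at most $d$. Fix which vertices map to each side, and the images of those mapping to $[s]$. The integrand is then zero or a product over the remaining vertices. Each factor depends on at most $d$ coordinates of one cube point. Hence $t(F,U)=t(F,W)$.

Every other pattern has more than $d$ edges. The kernel is at most $1/2$, so both of its densities lie in $[0,2^{-d}]$.

**Distance.** Fix any coupling of the two spaces. Let $\mathcal P$ partition the product space according to the $W$-coordinate, and according to whether the $U$-coordinate is $1,\dots,s$ or a cube point. Since $W_{\mathcal P}=W$ and averaging contracts the cut norm,
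$$\|U-U_{\mathcal P}\|_\square\le2\|U-W\|_\square.\tag{10}$$

Condition on the $U$-coordinate being a cube point $a$. Then $a$ is uniform, and its part $\theta$ takes at most $s+(100e)^d\le e^{7d}$ values. Fact 2.3 and Pinsker's inequality give
$$\sum_{i=1}^s\mathbb E\big(\mathbb E[a_i\mid\theta]^2\big)\le2\sum_{i=1}^s\mathrm I(a_i;\theta)\le14d.$$
So the residual $\rho=a-\mathbb E[a\mid\theta]$ satisfies $\mathbb E\|\rho\|_2^2\ge s/2$. As $\|\rho\|_2\le2\sqrt s$, we get $\mathbb E\|\rho\|_2\ge\sqrt s/4$. By Khintchine's inequality, some $\zeta\in\{\pm1\}^s$ has
$$\mathbb E|\langle\zeta,\rho\rangle|\ge\frac{\sqrt s}{4\sqrt2}.$$

Between a point with $U$-coordinate $i$ and a point of the cube half, $U-U_{\mathcal P}$ equals $\rho_i/4$. Let $f=\zeta_i$ on points with $U$-coordinate $i$, and let $g=\operatorname{sign}\langle\zeta,\rho\rangle$ on the cube half. Extend both by zero. Then
$$\int(U-U_{\mathcal P})(z,z')f(z)g(z')=\frac{\mathbb E|\langle\zeta,\rho\rangle|}{16s}\ge\frac1{64\sqrt{2s}}.$$
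Splitting $f$ and $g$ into positive and negative parts shows that $\|U-U_{\mathcal P}\|_\square$ is at least a quarter of this. The coupling was arbitrary, so (10) gives $\delta_\square(U,W)\ge cd^{-1/2}$. ∎

## D Proof of Theorem 3.10

### D.1 Transferring a labeling from a sample

Fix $q$, and write $Q=[q]$ and $n=|V|$. Consider a random pair $(x,\ell)$, where $x\in V^k$ and $\ell$ is an $r$-labeling of $[k]$. Call it *exchangeable* if its law is invariant under permutations of $[k]$.

For a labeling $\ell^*$ of $V$ and $v\in V^q$, let $\ell^*[v]$ be the labeling $f\mapsto\ell^*(\{v_i:i\in f\})$ of $Q$.

For $L\ge1$ and $0<\varepsilon<1$, define $k_0(L,\varepsilon)=q\lceil L/\varepsilon^2\rceil$ and
$$k_r(L,\varepsilon)=Jq+k_{r-1}\big((Jq+1)^rL,\ \varepsilon/2\big),\qquad J=\lceil2q^rL/\varepsilon^2\rceil.$$
For fixed $r$, this is bounded by a polynomial in $q$, $L$ and $1/\varepsilon$.

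**Lemma D.1.** *Let $0\le r\le q$, $\log|\Sigma|\le L$ and $k\ge k_r(L,\varepsilon)$. Suppose that $(x,\ell)$ is exchangeable and $x$ is uniform on $V^k$. Then there is a random $r$-labeling $\ell^*$ of $V$ such that, for a uniform $v\in V^q$ independent of $\ell^*$,*
$$\mathrm{TV}\big(\mathrm{law}(x_Q,\ell|_Q),\ \mathrm{law}(v,\ell^*[v])\big)\le\varepsilon+rq^2/n.$$

*Proof.* We use induction on $r$. For $r=0$, apply Fact 2.3 to $\lceil L/\varepsilon^2\rceil$ disjoint blocks of $q$ coordinates of $x$, with $\theta=\ell(\varnothing)$. By exchangeability, all terms of the average are equal. So we can take $\ell^*(\varnothing)$ to be an independent copy of $\ell(\varnothing)$.

Now let $r\ge1$.

**Step 1: Choosing a reference set.** For an $r$-set $e\subseteq[k]$ and a set $P$ disjoint from it, define
$$Z(e,P)=\Big(x_{e\cup P},\ \big(\ell(f):f\subseteq e\cup P,\ |f|\le r,\ f\ne e\big)\Big).$$
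By exchangeability, $\mathrm H(\ell(e)\mid Z(e,P))$ depends only on $t=|P|$. Call it $h(t)$. It is nonincreasing in $t$ and lies in $[0,L]$. Since $k\ge Jq+q$, some $t\in\{0,q,\dots,(J-1)q\}$ satisfies
$$h(t)-h(t+q)\le L/J.$$
Fix a set $P$ of this size, disjoint from $Q$.

Let $\kappa$ be the conditional law of $\ell(e)$ as a function of $Z(e,P)$. On configurations of probability zero, let it output a fixed symbol. By exchangeability, the same kernel $\kappa$ serves for every $e$ disjoint from $P$, and it is invariant under reordering $e$.

**Step 2: Making the top labels independent.** List the $r$-subsets of $Q$ as $e_1,\dots,e_M$, where $M\le q^r$. Let $B$ consist of $x_{Q\cup P}$ and all labels inside $Q\cup P$ other than $\ell(e_1),\dots,\ell(e_M)$. Each $Z(e_j,P)$ is a function of $B$.

In the other direction, $B$ and all the $\ell(e_i)$ with $i\ne j$ are functions of $Z(e_j,P\cup(Q\setminus e_j))$. Hence
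$$\mathrm H\big(\ell(e_j)\mid B,\ell(e_1),\dots,\ell(e_{j-1})\big)\ge h(t+q).$$
Compare the conditional law of $(\ell(e_j))_j$ given $B$ with the product $\bigotimes_j\kappa(Z(e_j,P))$. The expected Kullback–Leibler divergence of the first from the second is
$$Mh(t)-\mathrm H\big((\ell(e_j))_j\mid B\big)\le ML/J\le\varepsilon^2/2.$$
By Pinsker's inequality, resampling these labels independently from $\kappa$ changes their joint law with $B$ by at most $\varepsilon/2$ in total variation.

**Step 3: Reducing the order.** Define an $(r-1)$-labeling of $[k]\setminus P$ by
$$\ell'(f)=\big(\ell(f\cup P'):P'\subseteq P,\ |f|+|P'|\le r\big).$$
After padding, the logarithm of its alphabet size is at most $(Jq+1)^rL$. Moreover, $Z(e,P)$ consists exactly of $x_P$, $x_e$ and the labels $\ell'(f)$ for $f\subsetneq e$.

Condition on $x_P$. The remaining coordinates of $x$ are still independent and uniform, and they form an exchangeable pair with $\ell'$. For each value of $x_P$, induction therefore gives a random $(r-1)$-labeling $\ell'^*$ of $V$ with error at most $\varepsilon/2+(r-1)q^2/n$.

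**Step 4: Labeling the whole set.** Draw $x_P$, and then $\ell'^*$. On subsets of $V$ of size less than $r$, let $\ell^*$ be the component of $\ell'^*$ indexed by $P'=\varnothing$. Independently for each $r$-subset $E\subseteq V$, draw $\ell^*(E)$ from $\kappa$, applied to $x_P$, the elements of $E$, and the $\ell'^*$-labels of its proper subsets. This is well defined because $\kappa$ is invariant under reordering.

If $v$ has distinct entries, the top labels of $\ell^*[v]$ are conditionally independent, with the laws given by $\kappa$. This is the resampling rule of Step 2. Applying a common randomized rule cannot increase the error from Step 3. Finally, $v$ has a repeated entry with probability at most $q^2/n$. The total error is at most
$$\frac\varepsilon2+\Big(\frac\varepsilon2+\frac{(r-1)q^2}n\Big)+\frac{q^2}n=\varepsilon+\frac{rq^2}n.\qquad\blacksquare$$

### D.2 Comparing the optimal values

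Let $S_j$ be a uniformly random $j$-subset of $V$. Restricting an optimal labeling to a random subset preserves its value in expectation. Hence $\mathbb E\,\mathsf{val}(S_j)$ is nonincreasing for $q\le j\le n$. This proves the lower bound in Theorem 3.10.

Put $j=k_r(L,\varepsilon/2)$. Choose $C_r$ large enough that the hypothesis implies $n\ge k\ge2(j^2+rq^2)/\varepsilon$.

Fix an optimal labeling for every $j$-subset of $V$, and draw $x$ uniformly from $V^j$. If its entries are distinct, let $\ell$ be the pullback to $[j]$ of the labeling fixed for $\{x_1,\dots,x_j\}$. Otherwise let $\ell$ be constant. The pair $(x,\ell)$ is exchangeable.

Extend $T$ by zero to tuples with repetitions. Lemma D.1 gives
$$\begin{aligned}\mathbb E\,\mathsf{val}(S_k)\le\mathbb E\,\mathsf{val}(S_j)&\le\mathbb E\,T(x_Q,\ell|_Q)+\frac{j^2}n\\&\le\mathbb E\,T(v,\ell^*[v])+\frac\varepsilon2+\frac{j^2+rq^2}n\\&\le\mathsf{val}(V)+\varepsilon.\end{aligned}$$
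The last inequality uses the independence of $v$ and $\ell^*$.

For the variance, note that a given element of $S_k$ occurs in a $q/k$ fraction of the tuples. Replacing one element therefore changes $\mathsf{val}(S_k)$ by at most $q/k$. Expose the elements one at a time. Two choices for the next element can be coupled so that the final sets differ by at most one replacement. The resulting martingale has $k$ increments, each bounded by $q/k$, so $\operatorname{Var}\mathsf{val}(S_k)\le q^2/k$. ∎
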